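# The Regret of SoftElim at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

SoftElim, also known as Maillard sampling, is a softmax bandit policy whose temperature $\theta$ is meant to be learned from data. Boutilier et al. bounded its regret at $\theta=8$, and later work covers $\theta\ge1$. We determine its regret for every $\theta>0$ and all reward distributions on $[0,1]$ with a unique best arm. Each instance has an explicit critical temperature $\theta_c<1$. Above it, we prove a finite-time bound with leading term $\sum_i\theta\log n/(2\Delta_i)$ that is tight up to an additive constant. At and below it, we find the order of the regret up to constant factors. For Bernoulli rewards and $\theta<\theta_c$, this order is $n^{1-\theta/\theta_c}$. We also show that the worst-case regret is $O(\sqrt{Kn\log K})$ if and only if $\theta\ge1/2$. Halving the standard temperature therefore halves the logarithmic regret on instances with $\theta_c<1/2$, and leaves the worst-case rate unchanged. Finally, we identify the limit of the temperature that minimizes the Bayes regret.

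## 1 Introduction

In a *stochastic bandit* [10], an agent chooses among $K$ arms for $n$ rounds and sees only the rewards of its own choices. Most bandit policies have a parameter that sets how much they explore. Theory usually fixes this parameter at a value that is safe on every instance, although less exploration often works better.

Boutilier et al. [6] proposed to learn the parameter by gradient ascent on sampled instances. For this purpose they studied SoftElim, a softmax policy that is differentiable in its *temperature* $\theta$. Their regret theorem states that at $\theta=8$, on an instance with gaps $\Delta_i$, the regret is at most
$$
\sum_{i>1}\Big[(2e+1)\big(16\Delta_i^{-1}\log n+\Delta_i\big)+5\Delta_i\Big]. \tag{1}
$$
The coefficient of $\Delta_i^{-1}\log n$ is about $103$. Bian and Jun [5] reduced it to $(1+c)^2\theta/2$ for any $\theta\ge1$ and $c>0$, with a remainder that diverges as $c\to0$. In the same range of $\theta$, Qin, Jun and Zhang [13] obtained a worst-case regret of $O(\sqrt{Kn\log K})$. For general $[0,1]$ rewards, these analyses stop at $\theta=1$, where the softmax weights match Hoeffding's inequality. We show that for priors with well-separated arms, the best temperature lies below that point.

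We make four contributions. First, we replace (1) by a finite-time bound that holds for all $\theta$ above an instance-dependent threshold $\theta_c<1$. The bound has the exact leading constant and a remainder that does not grow with $n$. Second, we show that neither the leading constant nor the threshold can be improved, and we give matching upper and lower bounds for $\theta\le\theta_c$. Third, we characterize the worst-case regret, whose rate changes at $\theta=1/2$. Finally, we show that the Bayes-optimal temperature converges to the largest critical temperature under the prior.

## 2 Setting

A *problem instance* $P$ has $K\ge2$ arms with rewards in $[0,1]$ and means $\mu_1>\mu_2\ge\dots\ge\mu_K$. We write $\Delta_i=\mu_1-\mu_i$, $\Delta=\Delta_2$ and $x_+=\max\{x,0\}$. The horizon is $n\ge K$, and the arm pulled in round $t$ is $I_t$. After $t$ rounds, arm $i$ has $T_{i,t}$ pulls and empirical mean $\hat\mu_{i,t}$.

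SoftElim spends its first $K$ rounds on one pull of each arm. In round $t>K$, it computes $m_t=\max_j\hat\mu_{j,t-1}$ and pulls arm $i$ with probability
$$
p_{i,t}=w_{i,t}\,q_t,\qquad w_{i,t}=\exp\big[-2\,T_{i,t-1}(m_t-\hat\mu_{i,t-1})^2/\theta\big],\qquad q_t=1\Big/\sum_{j=1}^K w_{j,t}.
$$
The *leader* $J_t$ is the first arm whose empirical mean is $m_t$. It has weight $1$, so it is pulled with probability $q_t\in[1/K,1]$. The *regret* is $R(n,P;\theta)=\sum_i\Delta_i\,\mathbb E[T_{i,n}]$. For a prior $\mathcal P$ over instances, the *Bayes regret* is $R(n;\theta)=\mathbb E_{P\sim\mathcal P}[R(n,P;\theta)]$.

Let $X_{i,s}$ be the reward from the $s$-th pull of arm $i$, and let $\bar\mu_{i,s}$ be the average of $X_{i,1},\dots,X_{i,s}$. Only one reward is observed per round, so we may assume that the *table* $X=(X_{i,s})$ is drawn in advance and has independent entries.

## 3 Regret Bound

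Our results depend on the lower tail of the best arm. Define
$$
\varphi(\lambda)=\log\mathbb E\big[e^{\lambda(\mu_2-X_{1,1})}\big],\qquad
\theta_c=\sup_{\lambda>0}\frac{8\varphi(\lambda)}{\lambda^2},\qquad
\theta_0=\sup_{\lambda>0}\frac{8(\varphi(\lambda)+\lambda\Delta)}{\lambda^2}.
$$
The number $\theta_0/4$ is the one-sided sub-Gaussian variance proxy of arm $1$, so $\theta_0\le1$ by Hoeffding's lemma. The *critical temperature* $\theta_c=\theta_c(P)$ is the same quantity with deviations measured from the second best mean. Lemma 5 shows that $0\le\theta_c\le(\mu_2/\mu_1)^2<1$.

**Theorem 1.** *For any instance $P$, horizon $n$ and temperature $\theta>\theta_c$,*
$$
R(n,P;\theta)\le\sum_{i>1}\left[\frac{\theta}{2\Delta_i}\log\Big(1+\frac{n\Delta_i^2}{\theta}\Big)+\frac{14\theta+9}{\Delta_i}+B\Delta_i\right].
$$
*Here $B=0$ if $\theta\ge\theta_0$, and in particular if $\theta\ge1$. Otherwise $B=7(\theta-\theta_c)^{-2}\sum_{j>1}\Delta_j^{-2}$.*

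Appendix A contains the proof. At $\theta=8$, the bound is smaller than (1) for all $n\ge4$, and its leading coefficient is $4$ instead of $103$. At $\theta=1$, it reads
$$
R(n,P;1)\le\sum_{i>1}\frac{\log(1+n\Delta_i^2)+46}{2\Delta_i}.
$$
In comparison, the bound of [5] exceeds the leading term by at least order $(\log n)^{2/3}$, however $c$ is chosen.

## 4 Phase Transition

The regret at and below $\theta_c$ involves one more parameter. Suppose that $\theta_c>0$ and let
$$
g(\lambda)=\theta_c\lambda^2/8-\varphi(\lambda).
$$
By Lemma 5, $g$ has a finite nonempty set of positive zeros, all of even order. Let $2k$ be the largest order, and let $\beta=\frac12-\frac1{2k}$. The same lemma shows that $\beta=0$ when arm $1$ is Bernoulli.

**Theorem 2.** *Fix an instance $P$ and a temperature $\theta>0$. As $n\to\infty$,*
$$
R(n,P;\theta)=
\begin{cases}
\displaystyle\sum_{i>1}\frac{\theta\log n}{2\Delta_i}+O(1), & \theta>\theta_c,\\[2mm]
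\Theta\big((\log n)^{1+\beta}\big), & \theta=\theta_c,\\[1mm]
\Theta\big(n^{1-\theta/\theta_c}(\log n)^{\beta}\big), & \theta<\theta_c.
\end{cases}
$$
*The hidden constants depend on $P$ and $\theta$.*

We prove this in Appendix B. The threshold depends only on the distribution of the best arm and the mean of the second best arm.

## 5 Worst-Case Regret

Every $\theta<1$ is below the critical temperature of some instance. For example, if arm $1$ is $\mathrm{Ber}(1/2)$, then $\theta_c\to1$ as $\mu_2\uparrow1/2$. Such instances do not affect the worst-case rate until $\theta$ falls below $1/2$.

**Theorem 3.** *Let $\alpha=\min\{\theta,1/2\}$ and $\bar\theta=\max\{\theta,1/2\}$. There are universal constants $C,c>0$ such that the following hold for all $\theta>0$ and $n\ge K\ge2$.*

*(a) On every instance, including those with several best arms,*
$$
R(n,P;\theta)\le C\Big(\sqrt{\bar\theta Kn\log K}+K^\alpha n^{1-\alpha}\Big).
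$$

*(b) If $n\ge\theta K\log K$, then $\sup_PR(n,P;\theta)\ge c\sqrt{\theta Kn\log K}$.*

*(c) If $\theta\le1/2$ and $n\ge CK$, then $\sup_PR(n,P;\theta)\ge c\,K^\theta n^{1-\theta}\big/\log^{5/2}(n/K)$.*

The proof is in Appendix C. For $\theta\ge1/2$, endpoint included, parts (a) and (b) match up to a universal constant. For $\theta<1/2$, the worst-case regret is $K^\theta n^{1-\theta}$ up to logarithmic factors.

## 6 Policy Optimization

The method of [6] searches for the temperature with the lowest Bayes regret. We can now say where that temperature lies.

**Theorem 4.** *Let $\mathcal P$ be a prior with $\mathbb E[\Delta^{-2}]<\infty$, and let $\theta_*$ be the essential supremum of $\theta_c(P)$ under $\mathcal P$. Let $\theta_n$ minimize $R(n;\theta)$ over a fixed compact subinterval of $(0,\infty)$ whose interior contains $\theta_*$. Then*
$$
\theta_n\to\theta_*,\qquad \frac{R(n;\theta_n)}{\log n}\to\theta_*\,\mathbb E\Big[\sum_{i>1}\frac1{2\Delta_i}\Big].
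$$

Appendix D gives the argument. As an illustration, take the first benchmark of [6], which has two Bernoulli arms with means $0.6$ and $0.4$ in random order. Lemma 5 gives $\theta_c\le4/9$, and numerically $\theta_c\approx0.36$.

| Result | Temperature | Coefficient of $\log n$ |
|---|---|---|
| Boutilier et al. [6] | $8$ | $515$ |
| Bian and Jun [5], as $c\to0$ | $1$ | $2.5$ |
| Theorem 1 | $1/2$ | $1.25$ |
| Theorem 4 | $\theta_n$ | $\approx0.89$ |

The Lai–Robbins constant [10] of this instance is $1/\log1.5\approx2.47$. The last two rows can lie below it because that lower bound assumes subpolynomial regret on all instances.

Salomon, Audibert and El Alaoui [17] give the appropriate benchmark for the third row. If a policy has regret $o(n^a)$ for every $a>1/2$ on every instance, then its coefficient is at least half of the Lai–Robbins constant. Here that is about $1.233$. So on this instance, SoftElim at $\theta=1/2$ is asymptotically within $1.4\%$ of the best that any policy with $O(\sqrt n)$ worst-case regret can achieve.

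## 7 Related Work

The policy at $\theta=1$ is due to Maillard [12]. It is the sub-Gaussian form of the minimum empirical divergence rule of Honda and Takemura [8]. Boutilier et al. [6] added the temperature, and Kveton et al. [9] remarked that the proof of (1) extends to $\theta\in(1,8]$. Bian and Jun [5] analyze any $\theta$ for which the rewards are $\theta/4$-sub-Gaussian. Variants with other divergences appear in [4, 13, 14]. In those analyses the divergence is valid for the rewards, while Theorems 1–3 also cover the case where it is not. Balagopalan and Jun [3] allow an underspecified variance, but for a linear bandit policy with different weights. Ren and Zhang [15] prove finite-time bounds with a sharp leading constant for UCB policies with Gaussian rewards and a known horizon.

The closest results on insufficient exploration concern UCB. Salomon et al. [17] showed that UCB with bonus $\sqrt{\rho\log t/s}$ and $\rho<1/2$ has regret of order roughly $n^{1-2\rho}$ on its hardest fixed instances. Theorem 3(c) uses their pairing of a Bernoulli arm with constant arms. Fan and Glynn [7] characterized the tail exponent of the regret of KL-UCB as an infimum of a ratio of divergences, and showed that misspecification can make the expected regret polynomial. Our ratio $\theta/\theta_c$ is the convex dual form of such an infimum, and the cause of failure is the one that they identified. Their tail estimates are on a logarithmic scale. Theorem 2 is accurate up to constants and includes the critical point.

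Our proofs borrow three techniques. The comparison with the probability of pulling the best arm follows [1, 5, 6]. Mixtures of exponential martingales go back to Robbins and Siegmund [16]. The use of a mixture as a change of measure for a curved boundary is due to Lai and Siegmund [11].

## 8 Conclusions

SoftElim has two thresholds. On a fixed instance, its regret is logarithmic above $\theta_c$ and polynomial below it. In the worst case, its regret grows as $\sqrt n$ exactly when $\theta\ge1/2$. The factor $\sqrt{\log K}$, which MOSS [2] avoids, cannot be removed by any fixed temperature.

Two questions remain open. Theorem 4 excludes priors whose gap has a positive density at zero. It also describes only the global optimum, and does not show that gradient ascent reaches it.

## References

[1] S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. AISTATS, 2013.

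[2] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[3] K. Balagopalan and K.-S. Jun. Minimum empirical divergence for sub-Gaussian linear bandits. arXiv:2411.00229.

[4] D. Baudry, K. Suzuki, and J. Honda. A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058.

[5] J. Bian and K.-S. Jun. Maillard sampling: Boltzmann exploration done optimally. AISTATS, 2022.

[6] C. Boutilier, C.-W. Hsu, B. Kveton, M. Mladenov, C. Szepesvári, and M. Zaheer. Differentiable bandit exploration. arXiv:2002.06772.

[7] L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595.

[8] J. Honda and A. Takemura. An asymptotically optimal policy for finite support models in the multiarmed bandit problem. Machine Learning, 2011.

[9] B. Kveton, M. Mladenov, C.-W. Hsu, M. Zaheer, C. Szepesvári, and C. Boutilier. Meta-learning bandit policies by gradient ascent. arXiv:2006.05094.

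[10] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.

[11] T. L. Lai and D. Siegmund. A nonlinear renewal theory with applications to sequential analysis I. Annals of Statistics, 1977.

[12] O.-A. Maillard. Apprentissage séquentiel: bandits, statistique et renforcement. PhD thesis, 2011.

[13] H. Qin, K.-S. Jun, and C. Zhang. Kullback-Leibler Maillard sampling for multi-armed bandits with bounded rewards. NeurIPS, 2023.

[14] H. Qin, K.-S. Jun, and C. Zhang. Achieving adaptivity and optimality for multi-armed bandits using exponential Kullback-Leibler Maillard sampling. arXiv:2502.14379.

[15] H. Ren and C.-H. Zhang. On Lai's upper confidence bound in multi-armed bandits. arXiv:2410.02279.

[16] H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. Annals of Mathematical Statistics, 1970.

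[17] A. Salomon, J.-Y. Audibert, and I. El Alaoui. Regret lower bounds and extended upper confidence bounds policies in stochastic multi-armed bandit problem. arXiv:1112.3827.

## A Proof of Theorem 1

We use the following notation in all appendices. Sums over $t$ run over $K<t\le n$, and $\mathbb E_X$ is the expectation given the table. Let $\varepsilon_t=(\mu_1-m_t)_+$ and
$$
G_{j,s}(y)=\frac{2s\,(y-\bar\mu_{j,s})_+^2}{\theta},\qquad
\Xi_j(y)=\sum_{s\ge1}e^{G_{j,s}(y)}\,\mathbf 1\{\bar\mu_{j,s}\le y\}.
$$
Both are nondecreasing in $y$. By Hoeffding's inequality,
$$
\sum_{s\ge1}\mathbb P(\bar\mu_{j,s}\ge\mu_j+\varepsilon)\le\sum_{s\ge1}e^{-2s\varepsilon^2}\le\frac1{2\varepsilon^2}, \tag{2}
$$
and the same bound holds for lower deviations. All lemmas are stated and proved in Appendix E.

### A.1 Informal Analysis

A suboptimal arm is pulled until a random walk formed from its rewards crosses a square-root boundary. We replace the boundary by a tangent line, so that Wald's identity gives the expected crossing time with no loss in the leading constant. After the crossing, the arm has a small weight unless $m_t$ is far below $\mu_1$. The time that $m_t$ spends below a level $y$ is controlled by $\Xi_1(y)$. It suffices to take $y$ just above $\mu_2$, because no suboptimal arm can lead from above that level for long. This is why the threshold is $\theta_c$ and not $\theta_0$.

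### A.2 Regret Decomposition

Fix an arm $i$ with $\Delta_i>0$ and a number $L>0$. Let
$$
x=\frac{\theta L}{4\Delta_i},\qquad V_0=0,\qquad V_s=s\,(\mu_1-\bar\mu_{i,s}-\Delta_i/2).
$$
A count $s\ge0$ is *saturated* if $V_s\ge x$. Term 1 is the expected number of pulls of arm $i$ made when its current count is unsaturated. This includes the initial pull. Term 2 is the expected number of its other pulls.

### A.3 Upper Bound on Term 1

The walk $V_s$ has drift $\Delta_i/2$ and increments of at most $1$. At most one pull is made at each count, so Lemma 7 gives
$$
\text{Term 1}\le\frac{2(x+1)}{\Delta_i}+\frac2{\Delta_i^2}\le\frac{\theta L/2+4}{\Delta_i^2}. \tag{3}
$$

### A.4 Upper Bound on Term 2

Let $s=T_{i,t-1}$ be saturated and $\varepsilon_t\le\Delta_i/2$. Then $s(m_t-\bar\mu_{i,s})\ge x+s(\Delta_i/2-\varepsilon_t)$. The inequality $(a+b)^2\ge4ab$ yields
$$
\frac{2s(m_t-\bar\mu_{i,s})^2}{\theta}\ge\frac{8x(\Delta_i/2-\varepsilon_t)}{\theta}=L\Big(1-\frac{2\varepsilon_t}{\Delta_i}\Big).
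$$
So at any saturated count, and for any value of $\varepsilon_t$,
$$
p_{i,t}\le q_t\,h(\varepsilon_t),\qquad h(\varepsilon)=\exp\big[-L(1-2\varepsilon/\Delta_i)_+\big]. \tag{4}
$$

Let $Q(\varepsilon)=\mathbb E\sum_tq_t\mathbf 1\{\varepsilon_t>\varepsilon\}$, and suppose that
$$
Q(\varepsilon)\le A\varepsilon^{-2}+A'\quad\text{for all }\varepsilon>0. \tag{5}
$$
Choose $L=2+\log(1+n\Delta_i^2/\theta)$. Since $h$ is nondecreasing and equals $1$ from $\Delta_i/2$ on, (4) gives
$$
\text{Term 2}\le n\,h(\Delta_i/L)+\int_{\Delta_i/L}^{\Delta_i/2}h'(\varepsilon)\,Q(\varepsilon)\,d\varepsilon .
$$
The first summand is $ne^{2-L}\le\theta/\Delta_i^2$, and the integral of $h'$ is at most $1$. Now substitute $u=2L\varepsilon/\Delta_i$ and $r=L-u$. For $u\ge2$ we have $L/u\le1+r/2$, so
$$
\int_{\Delta_i/L}^{\Delta_i/2}\frac{h'(\varepsilon)}{\varepsilon^2}d\varepsilon
=\frac4{\Delta_i^2}\int_2^Le^{u-L}\frac{L^2}{u^2}du
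\le\frac4{\Delta_i^2}\int_0^\infty e^{-r}\Big(1+\frac r2\Big)^2dr=\frac{10}{\Delta_i^2}.
$$
Together with (3), this shows that (5) implies
$$
\mathbb E[T_{i,n}]\le\frac{\theta}{2\Delta_i^2}\log\Big(1+\frac{n\Delta_i^2}\theta\Big)+\frac{2\theta+4+10A}{\Delta_i^2}+A'. \tag{6}
$$

### A.5 Underestimation of the Best Arm

It remains to establish (5). Suppose first that $\theta\ge\theta_0$. Lemmas 6(b) and 8 give
$$
Q(\varepsilon)\le\mathbb E[\Xi_1(\mu_1-\varepsilon)]\le1.2\,\theta/\varepsilon^2.
$$
Then (6) with $A=1.2\,\theta$ and $A'=0$ proves the theorem.

For general $\theta$, we separate the rounds in which arm $1$ leads. By Lemma 6(c) and (2),
$$
Q(\varepsilon)\le\frac1{2\varepsilon^2}+B_n,\qquad B_n=\mathbb E\sum_tq_t\mathbf 1\{J_t\ne1\}. \tag{7}
$$

Let $\theta_c<\theta<\theta_0$, and put $\kappa=(\theta-\theta_c)/(1-\theta_c)\in(0,1)$. For $\lambda\ge0$, we have both $\varphi(\lambda)\le\theta_c\lambda^2/8$ and $\varphi(\lambda)\le\lambda^2/8-\lambda\Delta$. Averaging these with weights $1-\kappa$ and $\kappa$ gives
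$$
\varphi(\lambda)\le\theta\lambda^2/8-\lambda\kappa\Delta.
$$
Thus Lemma 8 applies with $y=\mu_2+\kappa\Delta/2$ and $\varepsilon=\kappa\Delta/2$. Moreover, $y-\mu_j\ge\kappa\Delta_j/2$ for all $j>1$. We split $B_n$ according to whether $m_t\le y$, and apply Lemma 6(b), Lemma 6(c) and (2):
$$
B_n\le\mathbb E[\Xi_1(y)]+\sum_{j>1}\frac1{2(y-\mu_j)^2}
\le\frac{4.8\,\theta}{\kappa^2\Delta^2}+\sum_{j>1}\frac2{\kappa^2\Delta_j^2}\le B.
$$
The last step uses $\theta<1$ and $\kappa\ge\theta-\theta_c$. Now (6) with $A=1/2$ and $A'=B$ completes the proof. ∎

## B Proof of Theorem 2

In this appendix, $C$ and $c$ denote positive constants that depend on $P$ and $\theta$ and may change between occurrences. In the lower bounds (8) and (9), the constants and the required size of $n$ can be chosen uniformly over $\theta$ in any compact subset of $(0,\infty)$.

### B.1 Logarithmic Lower Bound

We show that for every $\theta>0$, every $i>1$ and all large $n$,
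$$
\mathbb E[T_{i,n}]\ge\frac{\theta\log n}{2\Delta_i^2}-C. \tag{8}
$$
Together with Theorem 1, this settles the case $\theta>\theta_c$.

Let $L=\log n\ge1$, $y=\mu_1+1/L$ and $d=\Delta_i+1/L\in[\Delta_i,2]$. The walk $U_s=s(y-\bar\mu_{i,s})$ has drift $d$. Write $G_s=G_{i,s}(y)=2(U_s)_+^2/(\theta s)$.

**Step 1: for each integer $j\ge0$, the expected number of $s$ with $G_s\in[j,j+1)$ is at most $C$.** Call $s$ *regular* if $U_s/s\in[d/2,3d/2]$. By (2), the expected number of irregular $s$ is at most $4/d^2$. Let $\tau$ be the first regular $s$ with $G_s\ge j$. Every visit to $[j,j+1)$ before $\tau$ is irregular.

Put $a=U_\tau/\tau$. We have $(U_s)_+^2/s\ge2aU_s-a^2s$, with equality at $s=\tau$. Since $a\le 3d/2$, it follows that for $s\ge\tau$,
$$
\frac\theta2(G_s-G_\tau)\ge2a\Big[U_s-U_\tau-\frac{3d}4(s-\tau)\Big].
$$
If $G_s<j+1$, then the bracket is less than $\theta/(4a)\le\theta/(2d)$. By the strong Markov property, the bracket is a random walk with drift $d/4$. Lemma 7 bounds the expected number of such $s$ by a constant that does not depend on $j$ or $n$.

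**Step 2: there is a round $t\le n$ such that $T=T_{i,t-1}$ satisfies $\mathbb E[(L-G_T)_+]\le C$.** By Lemma 6(c), (2) and $q_t\ge1/K$, the expected number of rounds with $m_t>y$ is at most $K^2L^2/2$. In all other rounds, $p_{i,t}\ge\exp[-G_{T_{i,t-1}}]/K$. Lemma 6(a) and Step 1 then give
$$
\begin{aligned}
\sum_t\mathbb E\big[(L-G_{T_{i,t-1}})_+\big]
&\le\frac{K^2L^3}2+K\sum_{s\ge1}\mathbb E\big[e^{G_s}(L-G_s)_+\big]\\
&\le\frac{K^2L^3}2+C\sum_{j=0}^{\lfloor L\rfloor}e^{j+1}(L-j)\le Cn .
\end{aligned}
$$
For $n\ge2K$, some summand on the left is therefore bounded by a constant.

**Step 3: conclusion.** Let $M=U_T-dT=T(\mu_i-\bar\mu_{i,T})$. This is a sum of martingale differences over the first $t-1$ rounds. So $\mathbb E[M]=0$, $\mathbb E[M^2]\le\mathbb E[T]/4$ and $|M|\le T$.

Since $U_T\le2T$, the event $T<\theta L/16$ implies $G_T<L/2$. By Step 2 and Markov's inequality, this event has probability at most $C/L$. Splitting on it gives
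$$
\mathbb E[M^2/T]\le\frac{4\,\mathbb E[T]}{\theta L}+C .
$$
Finally, $\theta G_T/2\le U_T^2/T=d^2T+2dM+M^2/T$. We take expectations and use Step 2 again:
$$
\frac{\theta L}2-C\le\Big(d^2+\frac4{\theta L}\Big)\mathbb E[T]\le\Big(\Delta_i^2+\frac CL\Big)\mathbb E[T_{i,n}].
$$
This proves (8).

### B.2 Upper Bound for $\theta\le\theta_c$

For the rest of the proof, let $\rho=\theta/\theta_c$, $W_s=s(\mu_2-\bar\mu_{1,s})$ and $G_s=G_{1,s}(\mu_2)$. In the notation of Lemma 10, $\Gamma_s=\rho G_s$. Define
$$
\Psi_n=\int_1^{\log n}u^\beta e^{(1-\rho)u}\,du .
$$
This is $\Theta((\log n)^{1+\beta})$ when $\rho=1$, and $\Theta(n^{1-\rho}(\log n)^\beta)$ when $\rho<1$. So we need to prove $R(n,P;\theta)=\Theta(\Psi_n)$. Inequalities (6) and (7) hold for every $\theta>0$, and they reduce the upper bound to $B_n\le C\Psi_n$.

Let $\sigma$ be the largest element of
$$
\{\lceil2/\Delta\rceil\}\cup\{s:\bar\mu_{1,s}\le\mu_1-\Delta/2\}.
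$$
It depends only on the rewards of arm $1$, and $\mathbb E[\sigma^2]<\infty$ by Hoeffding's inequality. We split $B_n$ at the random level $y=\mu_2+1/\sigma\le\mu_1-\Delta/2$.

For the rounds with $m_t>y$, we apply Lemma 6(c), and then (2) conditionally on $\sigma$. These rounds contribute at most $K\,\mathbb E[\sigma^2]/2$.

By Lemma 6(b), the rounds with $m_t\le y$ contribute at most $\mathbb E[\min\{n,\Xi_1(y)\}]$. Only counts $s\le\sigma$ appear in $\Xi_1(y)$. For these counts, $s(y-\bar\mu_{1,s})\le W_s+1$ and $W_s\le s$, so $G_{1,s}(y)\le G_s+6/\theta$. Hence
$$
\mathbb E[\min\{n,\Xi_1(y)\}]\le C\,\mathbb E\sum_{s\le\sigma}\min\{n,e^{G_s}\}
\le C\,\mathbb E[\sigma]+C\int_0^{\log n}e^u\sum_{s\ge1}\mathbb P(G_s>u)\,du .
$$
The inner sum is at most $1/(2\Delta^2)$ for all $u\ge0$, by (2). For $u\ge1/\rho$, it is at most $Cu^\beta e^{-\rho u}$, by Lemma 10(a). Thus $B_n\le C\Psi_n$ for large $n$.

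### B.3 Lower Bound for $\theta\le\theta_c$

We show that for large $n$,
$$
R(n,P;\theta)\ge c\,\Psi_n. \tag{9}
$$

Let $D$ be the constant in Lemma 10(b), and let $2\delta=\sqrt{\theta_c/(2D)}$. Define the event
$$
F=\Big\{\mu_2-\bar\mu_{2,r}\le\min\big\{\delta,\sqrt{C_0\log(r+1)/r}\big\}\text{ for all }r\ge1\Big\}.
$$
The first constraint holds for all $r$ with positive probability, because a random walk with positive drift stays nonnegative with positive probability. The second fails for some $r$ with probability at most $\sum_r(r+1)^{-2C_0}$. So we can fix $C_0$ such that $\mathbb P(F)>0$.

Let $u\le\log n$ be large, and let $E_u$ be the event that $G_s\ge u$ for some $s\le D\rho u$. It is independent of $F$, so Lemma 10(b) gives
$$
\mathbb P(E_u\cap F)\ge cu^\beta e^{-\rho u}.
$$
Fix a table in $E_u\cap F$ and such a count $s$. Then $\gamma=\mu_2-\bar\mu_{1,s}$ satisfies $2\delta\le\sqrt{\theta u/(2s)}\le\gamma\le1$. Consider any round with $T_{1,t-1}=s$.

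- We have $m_t\ge\mu_2-\delta$ by $F$. So $m_t-\bar\mu_{1,s}\ge\gamma/2$ and $w_{1,t}\le e^{-u/4}$.
- If in addition $m_t>\mu_2-1/u$, then $-\log w_{1,t}\ge2s(\gamma-1/u)^2/\theta\ge u-4D/\theta_c$.

Lemma 6(b) controls the rounds with $m_t\le\mu_2-1/u$ through $\Xi_2(\mu_2-1/u)$. On $F$, each count $r$ in this sum satisfies $r\le C_0u^2\log(r+1)$, so $r+1\le u^3$ for large $u$. Each summand is at most $(r+1)^{2C_0/\theta}$. Therefore $\Xi_2(\mu_2-1/u)\le u^{3+6C_0/\theta}$.

Let $N=\lfloor e^{u-4D/\theta_c}/4\rfloor\le n$. Given the table, the probability that $T_{1,N}>s$ is
$$
\mathbb E_X\sum_{K<t\le N}p_{1,t}\mathbf 1\{T_{1,t-1}=s\}\le Ne^{4D/\theta_c-u}+e^{-u/4}u^{3+6C_0/\theta}\le\frac12
$$
for large $u$. When $T_{1,N}\le s$, suboptimal arms are pulled at least $N-D\rho u\ge c_1e^u$ times, for a constant $c_1>0$. So there is a constant $u_0$ such that
$$
\mathbb P(n-T_{1,n}\ge c_1e^u)\ge cu^\beta e^{-\rho u}\quad\text{for all }u\in[u_0,\log n].
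$$
Integrating against $c_1e^u\,du$ gives $\mathbb E[n-T_{1,n}]\ge c\,\Psi_n$. Since $R(n,P;\theta)\ge\Delta\,\mathbb E[n-T_{1,n}]$, we obtain (9). ∎

## C Proof of Theorem 3

All constants in this appendix are universal.

### C.1 Upper Bound

Here we allow $\Delta=0$. Call a pull *ordinary* if $t\le K$ or $\varepsilon_t\le\Delta_{I_t}/4$.

**Ordinary pulls.** For an arm with $\Delta_i>0$, apply (3) and (4) with $L=2\log(1+n\Delta_i^2/\theta)$. The expected number of its ordinary pulls is at most
$$
\frac{\theta L/2+4}{\Delta_i^2}+ne^{-L/2}\le\frac{\bar\theta\,\big(\log(1+n\Delta_i^2/\bar\theta)+9\big)}{\Delta_i^2}.
$$
This uses $\theta+4\le9\bar\theta$ and the fact that $\theta\log(1+z/\theta)$ increases in $\theta$.

Let $d=\sqrt{\bar\theta K\log K/n}$. Arms with $\Delta_i\le d$ cost at most $nd$ in total. The function $z\mapsto(\log(1+nz^2/\bar\theta)+9)/z$ is decreasing. So the regret of ordinary pulls is at most
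$$
nd+\frac{K\bar\theta\,(\log(1+K\log K)+9)}{d}\le C\sqrt{\bar\theta Kn\log K}.
$$

**Other pulls.** Any other pull of an arm $I_t\ne1$ has $\Delta\le\Delta_{I_t}<4\varepsilon_t$. It therefore costs at most $8\Delta\mathbf 1\{\varepsilon_t>\Delta/4\}+4(\varepsilon_t-2\Delta)_+$. Let $N(\varepsilon)$ be the expected number of rounds with $\varepsilon_t>\varepsilon$. The regret of these pulls is at most
$$
8\Delta\,N(\Delta/4)+4\int_{2\Delta}^\infty N(\varepsilon)\,d\varepsilon. \tag{10}
$$

We apply Lemma 6(b) to both arm $1$ and arm $2$. Since $q_t\ge1/K$ and the rewards of the two arms are independent,
$$
\begin{aligned}
N(\varepsilon)&\le\mathbb E\big[\min\{n,\,K\Xi_1(\mu_1-\varepsilon),\,K\Xi_2(\mu_1-\varepsilon)\}\big]\\
&=K\int_0^{n/K}\mathbb P\big(\Xi_1(\mu_1-\varepsilon)>x\big)\,\mathbb P\big(\Xi_2(\mu_1-\varepsilon)>x\big)\,dx .
\end{aligned}
$$
By Lemma 9, the first probability is at most $Cx^{-\alpha}/\varepsilon$. This bounds the first term of (10) by $CK\int_0^{n/K}x^{-\alpha}dx$.

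For $\varepsilon\ge2\Delta$, we have $\mu_1-\varepsilon\le\mu_2-\varepsilon/2$. So the second probability is also at most $Cx^{-\alpha}/\varepsilon$. Because
$$
\int_0^\infty\min\{1,C^2x^{-2\alpha}\varepsilon^{-2}\}\,d\varepsilon=2Cx^{-\alpha},
$$
the second term of (10) has a bound of the same form as the first. Finally, $K\int_0^{n/K}x^{-\alpha}dx\le2K^\alpha n^{1-\alpha}$, which proves (a).

### C.2 Lower Bounds

For (b), let arm $1$ always pay $1$ and all other arms always pay $1-\Delta$, where $\Delta^2=\theta(K-1)\log K/(2n)\le1$. By Jensen's inequality, the suboptimal arms have total weight at least
$$
(K-1)\exp\Big[-\frac{2\Delta^2n}{\theta(K-1)}\Big]=\frac{K-1}K\ge\frac12
$$
in every round $t>K$. So one of them is pulled with probability at least $1/3$. They also receive $K-1$ of the first $K$ pulls. The regret is thus at least $n\Delta/3$.

For (c), let $L=\log(4n/K)$, which we may assume to be large. Put $s=\lceil L^2\rceil\le n/2$ and $\Delta=L^{-3/2}$. Let arm $1$ be $\mathrm{Ber}(1/2)$, and let all other arms always pay $1/2-\Delta$. Let $y$ be the smallest number such that $y\ge\Delta+\sqrt{\theta L/(2s)}$ and $s(1/2-y)$ is an integer. Then $y\le\sqrt{\theta L/(2s)}+2L^{-3/2}$, so $2sy^2\le\theta L+C$ and $sy^4\le C$.

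The Bernoulli divergence satisfies $\mathrm{kl}(1/2-y,1/2)\le2y^2+Cy^4$. By Stirling's formula,
$$
\mathbb P(\bar\mu_{1,s}=1/2-y)\ge c\,s^{-1/2}e^{-s\,\mathrm{kl}(1/2-y,1/2)}\ge c\,L^{-1}(K/n)^\theta .
$$
On this event, whenever $T_{1,t-1}=s$, arm $1$ has weight at most $e^{-L}$ and all other arms have weight $1$. Then $p_{1,t}\le e^{-L}/(K-1)\le1/(2n)$. So with conditional probability at least $1/2$, arm $1$ is pulled at most $s$ times, which costs at least $\Delta n/2$. The regret is therefore at least $c\,L^{-5/2}K^\theta n^{1-\theta}$. ∎

## D Proof of Theorem 4

Let $H=\mathbb E[\sum_{i>1}1/(2\Delta_i)]$, which is positive and finite. For any fixed feasible $\theta>\theta_*$, Theorem 1 and $\mathbb E[\Delta^{-2}]<\infty$ give $R(n;\theta)\le\theta H\log n+O(1)$. Hence
$$
\limsup_{n\to\infty}R(n;\theta_n)/\log n\le\theta_*H. \tag{11}
$$

Take any subsequence along which $\theta_n$ converges, and let $\theta_\infty$ be its limit. Suppose that $\theta_\infty<\theta_*$. Then $\theta_c(P)>\theta_\infty$ with positive probability. For each such $P$, (9) and its uniformity in $\theta$ give $R(n,P;\theta_n)/\log n\to\infty$. By Fatou's lemma, this contradicts (11). So $\theta_\infty\ge\theta_*$.

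Along the same subsequence, (8) and Fatou's lemma give $\liminf R(n;\theta_n)/\log n\ge\theta_\infty H$. Together with (11), this forces $\theta_\infty=\theta_*$. Both claims follow by compactness. ∎

## E Technical Lemmas

**Lemma 5.** *We have $0\le\theta_c\le(\mu_2/\mu_1)^2$. If $\theta_c>0$, then the reward of arm $1$ is not constant, and $g$ has a finite nonempty set of positive zeros, each of even order. If arm $1$ is also Bernoulli, then $k=1$.*

*Proof.* Since $|\varphi(\lambda)|\le\lambda$, the ratio $\varphi(\lambda)/\lambda^2$ tends to $0$ as $\lambda\to\infty$. So $\theta_c\ge0$.

For $\lambda\le4\mu_1$, Hoeffding's lemma gives
$$
8\varphi(\lambda)/\lambda^2\le1-8\Delta/\lambda\le1-2\Delta/\mu_1\le(\mu_2/\mu_1)^2.
$$
For $\lambda\ge4\mu_1$, we combine Hoeffding's lemma at $4\mu_1$ with $\varphi'\le\mu_2$ and get
$$
\varphi(\lambda)\le\lambda\mu_2-2\mu_1^2\le\lambda^2\mu_2^2/(8\mu_1^2).
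$$

Now let $\theta_c>0$. A constant reward would give $\varphi(\lambda)=-\lambda\Delta$ and $\theta_c=0$. The ratio $\varphi(\lambda)/\lambda^2$ tends to $-\infty$ as $\lambda\downarrow0$, so its maximizers form a nonempty compact subset of $(0,\infty)$. They are the positive zeros of $g$. The function $g$ is analytic, nonnegative on $(0,\infty)$ and not identically zero. So these zeros are finite in number and have even order.

For a Bernoulli arm, $g'''=p(1-p)(1-2p)$ with $p=\mu_1e^{-\lambda}/(1-\mu_1+\mu_1e^{-\lambda})$. This function has exactly one real zero, which is simple. By Rolle's theorem, $g$ has at most four real zeros counted with multiplicity. One of them is $0$, so $2k\le3$. ∎

**Lemma 6.** *Fix an arm $j$. Let the numbers $f(s)\ge0$, the level $y$ and the set $U\subseteq\mathbb R$ be any measurable functions of the table. Then*

*(a) $\mathbb E_X\sum_tp_{j,t}f(T_{j,t-1})\le\sum_{s\ge1}f(s)$;*

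*(b) $\mathbb E_X\sum_tq_t\mathbf 1\{m_t\le y\}\le\Xi_j(y)$;*

*(c) $\mathbb E_X\sum_tq_t\mathbf 1\{J_t=j,\,m_t\in U\}\le\sum_{s\ge1}\mathbf 1\{\bar\mu_{j,s}\in U\}$.*

*Proof.* Given the table and the past, $I_t=j$ with probability $p_{j,t}$. So the left side of (a) equals $\mathbb E_X\sum_t\mathbf 1\{I_t=j\}f(T_{j,t-1})$, and each count appears in this sum at most once.

Let $s=T_{j,t-1}$. If $m_t\le y$, then $\bar\mu_{j,s}\le m_t\le y$ and $q_t=p_{j,t}/w_{j,t}\le p_{j,t}e^{G_{j,s}(y)}$. If $J_t=j$, then $q_t=p_{j,t}$ and $m_t=\bar\mu_{j,s}$. Thus (b) and (c) follow from (a). ∎

**Lemma 7.** *Let $V_s$ be a random walk with $V_0=0$ and i.i.d. increments in $[b-1,b]$ of mean $d>0$. For any $x>0$,*
$$
\sum_{s\ge0}\mathbb P(V_s<x)\le\frac{x+b}d+\frac1{2d^2}.
$$

*Proof.* Let $\tau$ be the first $s$ with $V_s\ge x$. There are $\tau$ indices before it, and Wald's identity gives $d\,\mathbb E[\tau]\le x+b$. A later index $s$ counts only if $V_s-V_\tau<0$. By the strong Markov property and Hoeffding's inequality, as in (2), the expected number of such indices is at most $1/(2d^2)$. ∎

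**Lemma 8.** *Let $\varepsilon>0$, and suppose that $\log\mathbb E[e^{\lambda(y-X_{1,1})}]\le\theta\lambda^2/8-\lambda\varepsilon$ for all $\lambda\ge0$. Then $\mathbb E[\Xi_1(y)]\le1.2\,\theta/\varepsilon^2$.*

*Proof.* Fix $s$, and let $z=2\sqrt{s/\theta}\,(y-\bar\mu_{1,s})$ and $a=2\varepsilon\sqrt{s/\theta}$. The $s$-th summand of $\Xi_1(y)$ is $e^{z^2/2}\mathbf 1\{z\ge0\}$. The assumption gives $\mathbb E[e^{uz-u^2/2}]\le e^{-ua}$ for all $u\ge0$. For $z\ge0$,
$$
\int_a^\infty e^{uz-u^2/2}du\ge e^{z^2/2}\int_a^\infty e^{-r^2/2}dr\ge e^{z^2/2}\,\frac{e^{-a^2/2}}{1+a}.
$$
The last step holds because the derivative of $-e^{-r^2/2}/(1+r)$ is at most $e^{-r^2/2}$ for $r\ge0$.

The left side has expectation at most $e^{-a^2}/a$. So the $s$-th summand has expectation at most $(1+1/a)e^{-a^2/2}$. This bound decreases in $s$, so its sum is at most its integral over $s>0$. Since $ds=\theta a\,da/(2\varepsilon^2)$,
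$$
\mathbb E[\Xi_1(y)]\le\frac\theta{2\varepsilon^2}\int_0^\infty(1+a)e^{-a^2/2}da=\frac{1+\sqrt{\pi/2}}2\cdot\frac\theta{\varepsilon^2}\le\frac{1.2\,\theta}{\varepsilon^2}.
$$
∎

**Lemma 9.** *Let $\alpha=\min\{\theta,1/2\}$. There is a universal constant $C$ such that, for every arm $j$ and all $\theta,\varepsilon,x>0$,*
$$
\mathbb P\big(\Xi_j(\mu_j-\varepsilon)>x\big)\le Cx^{-\alpha}/\varepsilon.
$$

*Proof.* Let $\xi_s=2\sqrt s\,(\mu_j-\bar\mu_{j,s})$, $a_s=2\varepsilon\sqrt s$ and $z_s=\xi_s-a_s$. At $\theta=1/2$, the sum in question is
$$
\Xi=\sum_{s\ge1}e^{z_s^2}\mathbf 1\{z_s\ge0\}.
$$
For $\theta>1/2$ it is at most $\Xi$, and for $\theta<1/2$ it is at most $\Xi^{1/(2\theta)}$. So it suffices to treat $\theta=1/2$.

Fix $r\ge1$ and put $y=e^{r^2}$. The function $\pi(\ell)=(2r^2)^{-1}(1+\ell/r^2)^{-3/2}$ is a decreasing probability density on $(0,\infty)$. By Hoeffding's lemma,
$$
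\Lambda_s=\int_0^\infty\exp\big[\ell a_s\xi_s-\ell^2a_s^2/2\big]\,\pi(\ell)\,d\ell
$$
is a nonnegative supermartingale with $\Lambda_0=1$. Ville's inequality gives $\mathbb P(\sup_s\Lambda_s>y)\le1/y$. By (2) and Markov's inequality, the number of $s$ with $z_s\ge0$ exceeds $y/\varepsilon^2$ with probability at most $1/(2y)$. We bound $\Xi$ outside these two events.

The terms with $0\le z_s<r$ sum to at most $y^2/\varepsilon^2$. Now take a term with $z_s\ge r$. We drop the index $s$ and let $u=ar$. Restricting the integral to $\ell a\in[\xi,\xi+1]$ gives
$$
y\ge e^{(\xi^2-1)/2}\,a^{-1}\,\pi\big((\xi+1)/a\big).
$$
We square this inequality, and use $\xi^2\ge z^2+2u$ and $1+(\xi+1)/(ar^2)\le2(z/r)(1+1/u)$. The result is
$$
\omega:=\frac{e^{z^2}}{y^2r^2}\le\Big(\frac zr\Big)^3f(u),\qquad f(u)=32e\,\frac{(1+u)^3e^{-2u}}u .
$$
If $z\le2r$, then $\omega\le8f(u)$. If $z>2r$, then $\omega\ge e^{z^2-3r^2}\ge e^{z^2/4}$. Thus $(z/r)^3\le z^3\le C\omega^{1/3}$, and so $\omega\le Cf(u)^{3/2}$. In both cases $\omega\le Cu^{-3/2}e^{-u}$.

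This bound decreases in $u=2\varepsilon r\sqrt s$, so we may compare the sum over $s$ with an integral. Since $ds=u\,du/(2\varepsilon^2r^2)$, the terms with $z_s\ge r$ sum to at most
$$
\frac{Cy^2}{\varepsilon^2}\int_0^\infty u^{-1/2}e^{-u}\,du .
$$
So for a universal constant $C_1$, we have $\mathbb P(\Xi>C_1y^2/\varepsilon^2)\le3/(2y)$ for all $y\ge e$. This proves the claim when $\varepsilon^2x\ge C_1e^2$. For smaller $x$, the claimed bound exceeds $1$ once $C\ge e\sqrt{C_1}$. ∎

**Lemma 10.** *Suppose that $\theta_c>0$. Let $W_s=s(\mu_2-\bar\mu_{1,s})$ and $\Gamma_s=2(W_s)_+^2/(\theta_cs)$. There are constants $C,c,D>0$, depending only on $P$, such that*

*(a) $\sum_{s\ge1}\mathbb P(\Gamma_s\ge x)\le Cx^\beta e^{-x}$ for all $x\ge1$;*

*(b) $\mathbb P(\Gamma_s\ge x\text{ for some }s\le Dx)\ge cx^\beta e^{-x}$ for all large $x$.*

*Proof.* Let $\mathbb P_\lambda$ be the tilted law with density $e^{\lambda W_s-s\varphi(\lambda)}$ on the first $s$ rewards of arm $1$. Under it, the increments of $W$ are i.i.d. with mean $\varphi'(\lambda)$. Since $W_s\le s$, the event $\Gamma_s\ge x$ requires $s\ge\theta_cx/2$.

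(a) We have $\mathbb P(W_s>0)\le e^{-2s\Delta^2}$, so the counts $s>x/\Delta^2$ contribute at most $Ce^{-x}$. For $s\in[\theta_cx/2,\,x/\Delta^2]$, put
$$
w=\sqrt{\theta_cxs/2},\qquad\lambda=\sqrt{8x/(\theta_cs)}.
$$
Then $\{\Gamma_s\ge x\}=\{W_s\ge w\}$ and $\lambda w-s\varphi(\lambda)=x+sg(\lambda)$. Hence
$$
\mathbb P(\Gamma_s\ge x)=e^{-x-sg(\lambda)}\,\mathbb E_\lambda\big[e^{-\lambda(W_s-w)}\mathbf 1\{W_s\ge w\}\big].
$$
Here $\lambda$ stays in a fixed compact subset of $(0,\infty)$, on which the tilted variance is bounded away from zero. By the Berry–Esseen theorem, $W_s$ lies in any given unit interval with $\mathbb P_\lambda$-probability at most $C/\sqrt s$. Summing over the unit intervals above $w$ bounds the last expectation by $C/\sqrt x$.

Next, $sg(\lambda)=xf(s/x)$, where $f(r)=r\,g(\sqrt{8/(\theta_cr)})$. The function $f$ is analytic and nonnegative on $(0,\infty)$. It has finitely many zeros $r_j$, each of order at most $2k$. So $f(r)\ge c\min_j|r-r_j|^{2k}$ on $[\theta_c/2,1/\Delta^2]$. The counts in this range therefore contribute at most
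$$
\frac{Ce^{-x}}{\sqrt x}\sum_j\sum_{s\in\mathbb Z}\exp\big[-cx\,|s/x-r_j|^{2k}\big]
\le\frac{Ce^{-x}}{\sqrt x}\big(1+x^{1-1/(2k)}\big)\le Cx^\beta e^{-x}.
$$

(b) Let $\lambda_*>0$ be a zero of $g$ of order $2k$. Put $\eta=x^{-1/(2k)}$ and $J=[\lambda_*-\eta,\lambda_*+\eta]$. Since $g'(\lambda_*)=0$, we have $\varphi'(\lambda_*)=\theta_c\lambda_*/4$. So for large $x$, both $g\le C/x$ and $\varphi'\ge d:=\theta_c\lambda_*/8$ hold on $J$.

Let $\bar{\mathbb P}$ be the uniform mixture of $\mathbb P_\lambda$ over $\lambda\in J$. Let $\tau$ be the first $s$ with $\Gamma_s\ge x$, and let $D=4\theta_c/d^2$. For $s=\lfloor Dx\rfloor$ and large $x$, Hoeffding's inequality gives $\bar{\mathbb P}(W_s\ge ds/2)\ge1/2$. On that event, $\Gamma_s\ge d^2s/(2\theta_c)\ge x$. Thus $\bar{\mathbb P}(\tau\le Dx)\ge1/2$.

On $\{\tau\le Dx\}$, we have $W_\tau>0$, and the likelihood ratio of $\bar{\mathbb P}$ to $\mathbb P$ at time $\tau$ is
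$$
\Lambda_\tau=\frac1{2\eta}\int_Je^{\lambda W_\tau-\tau\theta_c\lambda^2/8+\tau g(\lambda)}\,d\lambda
\le\frac C\eta\int_{\mathbb R}e^{\lambda W_\tau-\tau\theta_c\lambda^2/8}\,d\lambda
\le\frac{Ce^{\Gamma_\tau}}{\eta\sqrt\tau}.
$$
We know that $\tau\ge\theta_cx/2\ge2$. Also $W_\tau\le W_{\tau-1}+1$ and $W_{\tau-1}\le\tau-1$, which give
$$
\Gamma_\tau\le\Gamma_{\tau-1}+4/\theta_c\le x+4/\theta_c.
$$
Since $\eta\sqrt x=x^\beta$, it follows that $\Lambda_\tau\le Cx^{-\beta}e^x$. Therefore
$$
\mathbb P(\tau\le Dx)=\bar{\mathbb E}\big[\Lambda_\tau^{-1}\mathbf 1\{\tau\le Dx\}\big]\ge cx^\beta e^{-x}.
$$
∎
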